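# The Exact Worst-Case Convergence Rate of FedAvg for Class-Imbalanced Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unequal class proportions across clients slow down federated averaging (FedAvg). Nair, Jagadeesh and Datta bound this effect by a mean-square label imbalance and use the bound to allocate augmented samples. Under their assumptions, we determine the worst-case rate itself, for every table of client-class counts. The rate is governed by a drift coefficient $H$, the value of a semidefinite program, whose label part is equivalent to the cut norm of the centered table. Our upper and lower bounds match up to universal constants at every horizon and noise level. We also find the leading constant. With exact local gradients and the best constant learning rate, the worst-case mean squared gradient is asymptotic to $3\big((E-1)L\Delta H/(4ET)\big)^{2/3}$. Here $T$ is the number of rounds, $E$ the number of local steps, $L$ the smoothness and $\Delta$ the initial gap. One consequence is that an augmentation can lower the mean-square imbalance and yet worsen the worst-case rate by an arbitrarily large factor.

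## I. Introduction

In federated learning (FL), clients train a shared model on data that they keep locally. FedAvg [2] saves communication by letting each client take several gradient steps before the models are averaged. When clients hold different mixtures of classes, these steps pull their models apart and bias the average. A server that knows the class counts can respond by asking clients to augment selected classes. To allocate that effort, it needs to know which feature of the counts controls convergence.

### A. Motivation

Earlier analyses fall into two groups. The first bounds the mean-square dissimilarity of the client gradients by a constant $\zeta^2$. For smooth non-convex losses, the resulting heterogeneity term is $(L\Delta\zeta/T)^{2/3}$ [3]. Luo et al. [4] sharpen the analysis under additional curvature assumptions. Lower bounds for convex losses are given in [5]–[7], and Fradin et al. [8] noted the lack of a non-convex counterpart. Wang [9] obtains exact constants for the fixed-point bias of strongly convex problems. None of these results gives the rate for a prescribed table of counts.

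The second group works with the counts. Zhao et al. [10] bound model divergence by the $\ell_1$ distances between local and global class distributions, and Lee et al. [11] guide augmentation by local label entropy. The closest work is that of Nair, Jagadeesh and Datta [1]. Their main theorem has the heterogeneity factor $CG^2\mathcal I+\Gamma$, which separates label imbalance $\mathcal I$ from conditional shift $\Gamma$. These label statistics score each client separately, so they cannot tell whether different clients are skewed in the same way.

This leaves two questions. (i) What is the worst-case rate of FedAvg for a given client-class table? (ii) Which quantity should augmentation reduce in order to improve that rate?

**Table I. Comparison with earlier analyses.**

| Work | Losses | Heterogeneity measure | Lower bound | Exact constant |
|---|---|---|---|---|
| [1] | non-convex | $CG^2\mathcal I+\Gamma$ | no | no |
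| [3] | non-convex | $\zeta^2$ | not for this class | no |
| [6], [7] | convex | gradient or Hessian dissimilarity | yes | no |
| [9] | strongly convex | dissimilarity at the optimum | for the bias | for the bias |
| This paper | non-convex | $H^2$ | for every table | for the rate |

### B. Contributions

We introduce a drift coefficient $H$, computable from the table and the constants in the assumptions of [1]. Theorem 1 replaces $CG^2\mathcal I+\Gamma$ by $H^2$, which can be smaller than both that factor and $\zeta^2$ by an unbounded ratio. Theorem 2 proves a matching lower bound for every table, over all constant learning rates. Theorem 3 determines the exact leading constant. We then show that minimizing $H$ for given client and class totals is a convex problem up to rounding, and give tables on which $\mathcal I$ points in the wrong direction.

Several ingredients come from earlier work. The split into label and conditional terms is from [1], and a weighted mean of gradient deviations appears in the convex analysis of [12]. The link between cut norms and semidefinite programs is due to Alon and Naor [13]. Our one-dimensional instances adapt the unequal curvatures of [5] and the curvature jump of [6]; related constructions for serial SGD are in [14]. Surrogate losses for FedAvg appear in [15], [16], and Moreau envelopes serve as potentials in [17].

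## II. System Model for Class-Imbalanced FL

There are $K$ clients and $C$ classes. Client $k$ holds $n_k^{(c)}$ samples of class $c$, and there are $n$ samples in total. Write $\mathbf N=[n_k^{(c)}]$ and call $P=\mathbf N/n$ the *table*. Its row sums $p_k$ and column sums $\pi(c)$ are positive, and $\pi_k(c)=P_{kc}/p_k$ is the local class distribution.

The occupied cells are the edges of a bipartite graph between clients and classes. A *component* $Q$ is the set of clients in one connected component of this graph.

Each occupied cell has a differentiable loss $F_{k,c}:\mathbb R^d\to\mathbb R$. The client, class and global losses are
$$F_k=\sum_c\pi_k(c)F_{k,c},\qquad \bar F_c=\sum_k\frac{P_{kc}}{\pi(c)}F_{k,c},\qquad F=\sum_kp_kF_k=\sum_c\pi(c)\bar F_c .$$
In round $t$, FedAvg with learning rate $\eta$ sets $w_k^{t,0}=w^t$ and computes
$$w_k^{t,i+1}=w_k^{t,i}-\eta\big(\nabla F_k(w_k^{t,i})+\xi_k^{t,i}\big)\quad(0\le i<E),\qquad w^{t+1}=\sum_kp_kw_k^{t,E},$$
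where $\xi_k^{t,i}$ is the gradient noise.

## III. Convergence Analysis

We use the five assumptions of [1].

- **A1 (Smoothness).** Every $\nabla F_k$ is $L$-Lipschitz.
- **A2 (Unbiasedness).** Given the past, $\xi_k^{t,i}$ has mean zero.
- **A3 (Class gradients).** $\|\nabla\bar F_c(w)\|\le G$ for all $c,w$.
- **A4 (Variance).** Given the past, the noises $\xi_k^{t,i}$ are independent across clients and have second moment at most $\sigma^2$.
- **A5 (Conditional shift).** The vector $v_k(w)=\sum_c\pi_k(c)(\nabla F_{k,c}(w)-\nabla\bar F_c(w))$ has norm at most $\Gamma_k$ for all $k,w$.

Fix $P$, constants $L,G,\Delta>0$, and $\sigma,\Gamma_k\ge0$. The worst-case error is
$$\mathcal E_T(\eta)=\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^t)\|^2 .$$
The supremum ranges over all dimensions, losses, noises and starting points that satisfy A1–A5 and $F(w^0)-\inf F\le\Delta$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. Put
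$$\sigma_g^2=\sigma^2\sum_kp_k^2,\qquad \mathcal I=\sum_kp_k\|\pi_k-\pi\|_2^2,\qquad \Gamma=\sum_kp_k\Gamma_k^2 .$$
For $T\ge100L^2E$ and $\eta=1/\sqrt{ET}$, Theorem 1 of [1] states that
$$\mathcal E_T(\eta)\lesssim\frac{\Delta+L\sigma_g^2}{\sqrt{ET}}+\frac{(E-1)^2L^2(CG^2\mathcal I+\Gamma+\sigma^2)}{T}.\tag{1}$$

Define the **drift coefficient**
$$H=\max\sum_kp_k\Big\|\sum_c\pi_k(c)a_c+v_k\Big\|,\tag{2}$$
where the maximum is over Euclidean vectors satisfying
$$\|a_c\|\le G,\qquad\sum_c\pi(c)a_c=0,\qquad\|v_k\|\le\Gamma_k,\qquad\sum_{k\in Q}p_kv_k=0\ \text{ for every component }Q.$$
Dimension $K+C$ suffices. To estimate $H$, define
$$\alpha=\max_{S\subseteq[K],\,U\subseteq[C]}\ \sum_{k\in S,\,c\in U}\big(P_{kc}-p_k\pi(c)\big),\qquad 
\gamma=\sum_Q\Big(\sum_{k\in Q}p_k\Gamma_k-\max_{k\in Q}p_k\Gamma_k\Big).$$

**Lemma 1.** *Under A3 and A5, every $w$ satisfies*
$$\sum_kp_k\|\nabla F_k(w)\|\le H+2\|\nabla F(w)\|.\tag{3}$$
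*Moreover,*
$$\max\{2G\alpha,\gamma\}\le H\le8G\alpha+2\gamma,\qquad H\le G\sqrt{C\mathcal I}+\sqrt\Gamma .\tag{4}$$

*Proof.* Given in Appendix A. ∎

The descent analysis needs only the first moment in (3), which leads to the following bound.

**Theorem 1 (Upper bound).** *If $\eta LE\le1/10$, then $\mathcal E_T(\eta)\le\mathcal U_T(\eta)$, where*
$$\mathcal U_T(\eta)=\frac{3\Delta}{\eta ET}+3L\eta\sigma_g^2+5L^2\eta^2\big((E-1)^2H^2+(E-1)\sigma^2\big).$$
*In particular, for $T\ge100L^2E$ and $\eta=1/\sqrt{ET}$,*
$$\mathcal E_T(\eta)\le\frac{3(\Delta+L\sigma_g^2)}{\sqrt{ET}}+\frac{5L^2\big((E-1)H^2+(1-1/E)\sigma^2\big)}{T}.\tag{5}$$

*Proof.* Given in Appendix B. ∎

**Remark 1.** By (4), the bound (5) implies (1). The smaller powers of $E$ are already available from analyses such as [3]; the new element is $H$. The proof uses A3 and A5 only through (3). That inequality also holds with $\zeta$ in place of $H$ whenever $\sum_kp_k\|\nabla F_k-\nabla F\|^2\le\zeta^2$, so the proof recovers the $\zeta$-based rate as well.

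**Theorem 2 (Matching bounds for every table).** *Let $E\ge2$.*

*(a) If $1/T\le\eta LE\le1/10$, then $\mathcal E_T(\eta)\asymp\min\{G^2,\mathcal U_T(\eta)\}$.*

*(b) For every $T\ge1$,*
$$\inf_{\eta>0}\mathcal E_T(\eta)\asymp\min\left\{G^2,\ L\Delta,\ \frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma_g^2}{ET}}+\left(\frac{L\Delta\,(H+\sigma/\sqrt E)}{T}\right)^{2/3}\right\}.\tag{6}$$

*Proof.* Given in Appendix C. ∎

In Theorem 2, $H$ can be replaced by $G\alpha+\gamma$. The next theorem shows that the precise value (2) gives the leading constant.

**Theorem 3 (Exact rate).** *Fix the table, the constants $L,G,\Delta,\sigma,\Gamma_k$, and $E\ge2$. In each part, the first formula holds as $\eta\to0$ and $\eta T\to\infty$, and the second as $T\to\infty$.*

*(a) If $\sigma=0$ and $H>0$, then*
$$\mathcal E_T(\eta)\sim\frac{\Delta}{\eta ET}+\frac{(E-1)^2L^2\eta^2H^2}{4},\qquad
\inf_{\eta>0}\mathcal E_T(\eta)\sim3\left(\frac{(E-1)L\Delta H}{4ET}\right)^{2/3}.$$

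*(b) If $\sigma>0$, then*
$$\mathcal E_T(\eta)\sim\frac{\Delta}{\eta ET}+\frac{L\eta\sigma_g^2}{2},\qquad
\inf_{\eta>0}\mathcal E_T(\eta)\sim\sqrt{\frac{2L\Delta\sigma_g^2}{ET}} .$$

*Proof.* Given in Appendix D. ∎

**Remark 2.** Part (b) is the familiar SGD rate [18], so a fixed noise level eventually hides the table. Before that happens, the $H$ term dominates the sum in (6) whenever
$$H\gtrsim\sigma/\sqrt E\qquad\text{and}\qquad L\Delta/H^2\lesssim T\lesssim L\Delta E^3H^4/\sigma_g^6 .$$

**Remark 3.** The lower bounds concern the algorithm and error criterion of [1], with any noise allowed by A2 and A4. They do not cover server learning rates, learning-rate schedules or control variates [5].

### A. Label Imbalance Measure, $\alpha$

The quantity $\alpha$ is the cut norm of $P-p\pi^\top$. Maximizing over $S$ gives
$$\alpha=\frac12\max_{U\subseteq[C]}\sum_kp_k|\pi_k(U)-\pi(U)|.\tag{7}$$
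Label skew is therefore costly when a single division of the classes into two groups separates a large share of the clients. The averaged $\ell_1$ distance instead lets each client choose its own division.

### B. Drift Coefficient, $H$

Write the $k$-th norm in (2) as an inner product with a vector $s_k$ of norm at most one. The objective and all constraints are then linear in the Gram matrix of the vectors $s_k,a_c,v_k$. Hence $H$ is the value of a semidefinite program of order $2K+C$. When all $\Gamma_k$ vanish, $H/G$ depends only on the counts.

## IV. Augmentation Guided by the Drift Coefficient

By Theorem 3(a), the worst-case number of rounds needed to reach a small error with exact gradients is asymptotically proportional to $H$. This makes $H$ a natural objective for augmentation. We assume that the same bounds $L,G,\Delta,\sigma,\Gamma_k$ hold for all candidate augmented datasets.

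### A. Problem Formulation

In the model of [1], the client totals determine the augmentation time and the time per round, and the class totals determine the global imbalance. We take feasible integer totals, summing to $n'$, as given and optimize the allocation.

**Problem 1.** Minimize $H(\mathbf N'/n')$ over integer matrices $\mathbf N'\ge\mathbf N$ that have the prescribed row and column totals and the same occupied cells as $\mathbf N$.

### B. Proposed Algorithm

First solve the problem over real matrices. The constraints in (2) depend only on the totals and the occupied cells, and the objective in (2) is $\sum_k\|\sum_cP_{kc}a_c+p_kv_k\|$. Thus $H$ is convex on the feasible set, the semidefinite program supplies the subgradient $[\langle s_k,a_c\rangle]$, and
$$|H(P)-H(P')|\le G\sum_{k,c}|P_{kc}-P'_{kc}| .$$
Next round each entry up or down while preserving all totals, which is possible by integrality of bipartite flows. Rounding a minimizer of the relaxation in this way solves Problem 1 to additive error at most $GKC/n'$.

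## V. Example Datasets

Let $K=C\ge4$ be a power of two and let all $\Gamma_k=0$. Take $P_{kc}=(1+M_{kc})/C^2$, where $M$ has zero row and column sums. Then
$$C\mathcal I=\|M\|_F^2/C^2,\qquad H\le\zeta\le G\|M\|_{\rm op}/C,$$
where $\zeta$ now denotes the largest dissimilarity that the table allows.

In Table II, $s$ is a balanced sign vector and $0<\varepsilon\le1$. The vector $s'\in\{0,\pm1\}^C$ is balanced and has $qC$ nonzero entries. The matrix $W$ is a Hadamard matrix of order $C/2$.

**Table II. Three measures on four tables.**

| Dataset | $M$ | $C\mathcal I$ | $\zeta^2/G^2$ | $H^2/G^2$ |
|---|---|---|---|---|
| D1: one class per client | $CI-\mathbf 1\mathbf 1^\top$ | $C-1$ | $1$ | $1$ |
| D2: two client groups | $\varepsilon ss^\top$ | $\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon^2$ |
| D3: unaligned skews | $\left(\begin{smallmatrix}W&-W\\-W&W\end{smallmatrix}\right)$ | $1$ | $2/C$ | $2/C$ |
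| D4: few skewed clients | $s's^\top$ | $q$ | $q$ | $q^2$ |

The values for D1, D2 and D4 are attained by $a_c=Gs_c$. For D3, take $a_c=-a_{c+C/2}=Ge_c$ with orthonormal $e_c$, $c\le C/2$. In D4 only a fraction $q$ of the clients contributes to (2), so $H\le qG$.

Three conclusions follow from Theorem 3(a).

First, on D4 the $\zeta$-based bound overstates the number of rounds by a factor of order $q^{-1/2}$.

Second, D3 and D2 with $\varepsilon=1$ give each client the same histogram up to a permutation. They have equal local entropies, equal $\ell_1$ distances and equal $\mathcal I$. Yet their worst-case round counts differ by the factor $\sqrt{C/2}$.

Third, lowering $\mathcal I$ can be harmful. Start from the counts $2+M_{kc}$, with $M$ from D3, and augment them to $4+s_ks_c$. This doubles every local dataset, keeps the global distribution uniform, and divides $\mathcal I$ by four. It multiplies $H$, and hence the asymptotic worst-case number of rounds, by $\sqrt{C/8}$.

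## Appendix

### A. Proof of Lemma 1

Fix $w$ and let $g=\|\nabla F(w)\|$. We have $\nabla F_k=\sum_c\pi_k(c)\nabla\bar F_c+v_k(w)$. All holders of a class lie in one component, so the definition of $\bar F_c$ gives $\sum_{k\in Q}p_kv_k(w)=0$. The vectors
$$a_c=\frac{G}{G+g}(\nabla\bar F_c-\nabla F)$$
are feasible in (2), and $\|\nabla\bar F_c-a_c\|\le2Gg/(G+g)\le2g$. This proves (3).

Let $D=P-p\pi^\top$. For feasible $a_c$, we have $p_k\sum_c\pi_k(c)a_c=\sum_cD_{kc}a_c$. Grothendieck's inequality (see [13]) states that, for any real matrix $D$ and vectors $s_k,b_c$ of norm at most one,
$$\sum_{k,c}D_{kc}\langle s_k,b_c\rangle\le K_{\rm Gr}\max_{x_k,y_c=\pm1}\sum_{k,c}D_{kc}x_ky_c,\qquad K_{\rm Gr}<2 .$$
Since $D$ has zero row and column sums, the last maximum is $4\alpha$. Hence $\sum_k\|\sum_cD_{kc}a_c\|\le8G\alpha$.

In a component $Q$, let $k^*$ maximize $p_k\Gamma_k$. The zero-sum constraint gives $p_{k^*}\|v_{k^*}\|\le\sum_{k\in Q\setminus\{k^*\}}p_k\Gamma_k$. Thus $\sum_kp_k\|v_k\|\le2\gamma$, and $H\le8G\alpha+2\gamma$. The triangle and Cauchy–Schwarz inequalities also give
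$$H\le\sum_kp_k\big(G\|\pi_k-\pi\|_1+\Gamma_k\big)\le G\sqrt{C\mathcal I}+\sqrt\Gamma .$$

For the lower bounds, let $U$ attain (7). The scalars $a_c=G(\mathbf 1_U(c)-\pi(U))$ and $v_k=0$ give $H\ge2G\alpha$.

Finally, split each component greedily into two groups whose sums of $p_k\Gamma_k$ differ by at most $p_{k^*}\Gamma_{k^*}$. Set $v_k=\Gamma_k$ on the lighter group. On the heavier group set $v_k=-\tau\Gamma_k$, with $\tau\in[0,1]$ chosen so that $\sum_{k\in Q}p_kv_k=0$. These scalars satisfy $\sum_kp_k|v_k|\ge\gamma$, so $H\ge\gamma$. ∎

### B. Proof of Theorem 1

Condition on the start $w$ of a round and drop the index $t$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and
$$g=\|\nabla F(w)\|,\quad g_k=\|\nabla F_k(w)\|,\quad B=\tfrac12(E-1)\eta LH,\quad s=\eta L\sigma\sqrt{E-1}.$$
Let $d_k=\max_{i<E}\|w_k^i-w\|_{L^2}$. By A1, A2 and A4,
$$d_k\le(E-1)\eta(g_k+Ld_k)+\eta\sigma\sqrt{E-1},$$
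so $Ld_k\le\frac{10}9\big((E-1)\eta Lg_k+s\big)$.

The next global model is
$$w^+=w-\eta E(\nabla F(w)+e)-\eta N,\tag{8}$$
where
$$e=\frac1E\sum_{i<E}\sum_kp_k\big(\nabla F_k(w_k^i)-\nabla F_k(w)\big),\qquad N=\sum_{i<E}\sum_kp_k\xi_k^i .$$
Here $\mathbb EN=0$ and $\mathbb E\|N\|^2\le E\sigma_g^2$. Minkowski's inequality and (3) give
$$\|e\|_{L^2}\le\sum_kp_kLd_k\le\tfrac{10}9(2B+s+g/5),\qquad\text{so}\qquad\mathbb E\|e\|^2\le4(4B^2+s^2)+g^2/6.\tag{9}$$
Smoothness of $F$ and $\eta LE\le1/2$ yield
$$\begin{aligned}\mathbb EF(w^+)&\le F(w)-\eta E\,\mathbb E\langle\nabla F,\nabla F+e\rangle+\frac{\eta E}2\mathbb E\|\nabla F+e\|^2+L\eta^2E\sigma_g^2\\&=F(w)-\frac{\eta E}2\big(g^2-\mathbb E\|e\|^2\big)+L\eta^2E\sigma_g^2 .\end{aligned}$$
Insert (9), take total expectations and sum over the rounds. This gives
$$\mathcal E_T(\eta)\le\frac{12}5\Big(\frac\Delta{\eta ET}+L\eta\sigma_g^2\Big)+\frac{24}5(4B^2+s^2)\le\mathcal U_T(\eta).\qquad∎$$

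### C. Proof of Theorem 2

**Step 0: Realizing an instance on the table.** It suffices to specify class losses $\bar F_c$ and functions $V_k$ with $\sum_{k\in Q}p_kV_k=0$ in every component.

To see this, choose a root client in each component. From every other client $k$, follow a path to the root and add $p_kV_k$ and $-p_kV_k$ alternately to its edges. The edge totals $S_{kc}$ satisfy $\sum_kS_{kc}=0$ and $\sum_cS_{kc}=p_kV_k$. The cell losses $F_{k,c}=\bar F_c+S_{kc}/P_{kc}$ therefore have the prescribed class losses, and
$$F_k=\sum_c\pi_k(c)\bar F_c+V_k,\qquad v_k(w)=\nabla V_k(w).$$

In the rest of this proof, $\eta>0$ is arbitrary, and all instances are one-dimensional and start at $0$. Put
$$\theta=\min\{\eta LE,1/256\},\qquad\ell=\frac{\theta}{\eta E}\le L,\qquad\Lambda=\frac{L\Delta}T .$$

**Step 1: Slow progress.** We show that
$$\mathcal E_T(\eta)\gtrsim\min\{G^2,L\Delta,\Lambda/\theta\}.\tag{10}$$
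Give every cell the same loss and use no noise, so that FedAvg is gradient descent. For $0<b\le G$ and $1/(1+\eta L)\le\rho\le1$, define
$$\beta_j=b\rho^{\operatorname{dist}(j,E\mathbb Z)},\qquad x_0=0,\qquad x_{j+1}=x_j+\eta\beta_j .$$
Set $F'(x_j)=-\beta_j$ for $0\le j\le ET$ and interpolate linearly. Keep $F'$ constant to the left of $0$. To the right of $x_{ET}$, let it rise with slope $L$ to zero and stay there.

Since $|\beta_{j+1}-\beta_j|\le\eta L\beta_j$, this loss is $L$-smooth. The iterates are the points $x_j$, so $|F'|=b$ at the start of every round. The initial gap is
$$\frac\eta2\sum_{j<ET}\beta_j(\beta_j+\beta_{j+1})+\frac{b^2}{2L}.$$
There are three cases.

- If $\eta LE\le1/256$, take $\rho=1$. We call this instance the *ramp*. Its gap is $\eta ETb^2+b^2/(2L)$.
- If $\eta LE>1/256$ and $\eta L\le2\pi$, take $\rho=1/(1+\eta L)$. Then $\sum_j\beta_j^2\le2Tb^2/(1-\rho)$, so the gap is $\lesssim Tb^2/L$.
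- If $\eta L>2\pi$, use instead $F'(x)=-b\cos(2\pi qx/(\eta b))$ with $q=\lfloor\eta L/(2\pi)\rfloor$. This loss is $L$-smooth, its gap is at most $2b^2/L$, and $F'=-b$ at every iterate $j\eta b$.

In each case, choosing $b^2$ as a small constant times the right side of (10) makes the gap at most $\Delta$. This proves (10).

**Step 2: One round from the minimizer.** In Steps 2–4, assume $T\ge2$ and $\eta LET\ge1$. We prove that
$$\mathcal E_T(\eta)\gtrsim\min\{G^2,\ \theta^2H^2+\theta^2\sigma^2/E+\theta\sigma_g^2/E\}.\tag{11}$$
Let $m=\min\{\lfloor T/2\rfloor,\lfloor1/(2\theta)\rfloor\}$, so that $1/384\le m\theta\le1/2$. Define
$$r=\frac G{2\ell},\qquad f(x)=\min\{|x|,r\},\qquad\varphi(x)=\frac\ell4\,(3\operatorname{sgn}x+1)f(x).$$
The function $\varphi$ is nondecreasing and $\ell$-Lipschitz, with $\ell f/2\le|\varphi|\le G/2$.

Each instance below has $F'=\varphi$ or $F'=\varphi/2$, so its initial gap is zero. Each $F_k'$ is $\ell$-Lipschitz. The noises are independent uniform signs multiplied by some $\sigma'\in[0,\sigma]$.

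Write $u_k=F_k'(0)$ and $h=\sum_kp_k|u_k|$. Let $x_k^i$ be the local iterates of a round started at $0$, and let $Z$ be its output. Compare these iterates with
$$y_k^i=-\eta\Big(iu_k+\sum_{j<i}\xi_k^j\Big).$$
From $|x_k^i-y_k^i|\le\eta\ell\sum_{j<i}|x_k^j|$ we get
$$\max_{i<E}\mathbb E|x_k^i-y_k^i|\le\frac\theta{1-\theta}\max_{i<E}\mathbb E|y_k^i|\le2\theta\eta\big(E|u_k|+\sigma'\sqrt E\big).$$
Consequently,
$$-\mathbb EZ\ge\eta\sum_{i<E}\sum_kp_k\mathbb EF_k'(y_k^i)-2\theta^2\eta\big(Eh+\sigma'\sqrt E\big).\tag{12}$$

**Step 3: Heterogeneity.** We construct two noiseless instances satisfying
$$\sum_kp_kF_k'(y_k^i)\ge\ell\eta ih/8\qquad(0\le i<E).\tag{13}$$

*Label skew.* Let $U$ attain (7), and take $\bar F_c'=\varphi+\frac G2(\mathbf 1_U(c)-\pi(U))$ and $V_k=0$. Then A3 holds, $h=G\alpha$, and $|y_k^i|\le r$. Since $\sum_kp_ku_k=0$, the left side of (13) equals $\ell\eta ih/4$.

*Conditional shift.* Take $\bar F_c'=\varphi/2$. Let $u_k$ be half of the scalar $v_k$ constructed at the end of Appendix A, so that $h\ge\gamma/2$. For clients $k,j$ in the same component $Q$ with $u_k>0>u_j$, put
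$$\mu_{kj}=\frac{p_ku_k\,p_j|u_j|}{\sum_{l\in Q}p_l\max\{u_l,0\}},\qquad
\chi_{kj}(x)=1-\frac{\ell x}{2(u_k-u_j)}\ \text{ clipped to }[0,2].$$
Define $p_kV_k'=\sum_j\mu_{kj}\chi_{kj}$ and $p_jV_j'=-\sum_k\mu_{kj}\chi_{kj}$, with all antiderivatives vanishing at $0$. Set $V_l=0$ when $u_l=0$.

These functions satisfy the condition of Step 0. For every client, $V_k'(0)=u_k$, $|V_k'|\le2|u_k|\le\Gamma_k$, and $V_k'$ is $\ell/2$-Lipschitz. The function $\chi_{kj}$ is unclipped at $y_k^i$ and $y_j^i$, and $\sum\mu_{kj}=h/2$. Hence
$$\sum_kp_kV_k'(y_k^i)=\sum_{k,j}\mu_{kj}\big(\chi_{kj}(y_k^i)-\chi_{kj}(y_j^i)\big)=\ell\eta ih/4 .$$
Since $\varphi(y)/2\ge\frac\ell4\min\{y,0\}$, the common part contributes at least $-\ell\eta ih/8$. This proves (13).

In both instances, (12), (13) and $\sum_{i<E}i\ge E^2/4$ give $-\ell Z\ge\theta^2h/64$. Every local update map has difference quotients at least $1-\eta\ell$. A round started at $x\le0$ therefore ends at or below $Z+(1-\theta)x$.

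It follows that the global iterates satisfy $x^t\le Z\sum_{j<t}(1-\theta)^j\le mZ/2$ for $t\ge m$. In at least half of the rounds, then, $|F'(x^t)|\gtrsim\min\{G,\theta h\}$. By (4), one of the two instances has $h\gtrsim H$. This gives the $H$ term of (11).

**Step 4: Noise.** Suppose $\sigma>0$. Take $F_{k,c}'=\varphi$ and $\sigma'=\min\{\sigma,r/(\eta\sqrt E)\}$.

The variable $y=y_k^i$ is symmetric, so $\mathbb E\varphi(y)=\frac\ell4\mathbb Ef(y)$. Hölder's inequality and $\mathbb Ey^4\le3(\mathbb Ey^2)^2$ give $\mathbb E|y|\ge\eta\sigma'\sqrt{i/3}$. Together with $f(y)\ge|y|-y^2/(4r)$, this gives $\mathbb Ef(y)\ge\eta\sigma'\sqrt i/4$. Since $\sum_{i<E}\sqrt i\ge E^{3/2}/4$, (12) yields
$$-\mathbb EZ\ge\theta\eta\sigma'\sqrt E/128 .$$

Let $Z_t$ be the output of a round started at $0$ and driven by the noise of round $t$. These variables are i.i.d. Put
$$Y_t=Z_t+\dots+Z_{t+m-1},\qquad\nu^2=mE\eta^2\sigma'^2\sum_kp_k^2 .$$
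The local update maps now have difference quotients in $[1-\eta\ell,1]$. Changing one noise of client $k$ in these $m$ rounds from $+\sigma'$ to $-\sigma'$ thus raises $Y_t$ by an amount in $[p_k\eta\sigma',2p_k\eta\sigma']$.

Bessel's inequality for the signs gives $\operatorname{Var}Y_t\ge\nu^2/4$. McDiarmid's bounded-differences inequality gives $\Pr(|Y_t-\mathbb EY_t|>a)\le2e^{-a^2/(2\nu^2)}$. Hence $\mathbb EY_t^4\lesssim(\mathbb EY_t^2)^2$. By the Paley–Zygmund inequality, $|Y_t|\ge\frac12\|Y_t\|_{L^2}$ with probability $\gtrsim1$. Using $m\theta\asymp1$, we obtain
$$\big(\ell\,\mathbb Ef(Y_t)\big)^2\gtrsim\ell^2\min\{r^2,\ m^2(\mathbb EZ)^2+\nu^2\}\gtrsim\min\{G^2,\ \theta^2\sigma^2/E+\theta\sigma_g^2/E\}.\tag{14}$$
When $\sigma'<\sigma$, the last step uses $\theta^2\sigma'^2/E=G^2/4$.

Two local paths with the same noise, started at $x$ and at $0$, stay within $|x|$ of each other. Their gradients differ by at most $2\ell f(x)$. Therefore
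$$|x^{t+1}-x^t-Z_t|\le2\theta f(x^t).$$
Since $f$ is subadditive and $f(x)\le|x|$, summing over $m$ rounds gives
$$f(Y_t)\le f(x^{t+m})+f(x^t)+2\theta\sum_{j=t}^{t+m-1}f(x^j).$$
Take expectations and sum over $0\le t<T-m$. Using $m\le T/2$ and $2m\theta\le1$, we get
$$\frac1T\sum_{t<T}\mathbb Ef(x^t)\ge\frac16\,\mathbb Ef(Y_0).$$
Jensen's inequality, $|F'|\ge\ell f/2$ and (14) give the remaining terms of (11).

**Step 5: Conclusion.** A3 implies $\mathcal E_T(\eta)\le G^2$. In part (a), $\theta\asymp\eta LE$ and $\Lambda/\theta\lesssim L\Delta$, so the claim follows from (10), (11) and Theorem 1.

For part (b), put $R^2=H^2+\sigma^2/E$. If $T=1$ or $\eta LET<1$, then (10) gives the lower bound $\min\{G^2,L\Delta\}$. Otherwise, combine (10) and (11) with the AM–GM estimate
$$\Lambda/\theta+\theta\sigma_g^2/E+\theta^2R^2\gtrsim\Lambda+\sqrt{\Lambda\sigma_g^2/E}+(\Lambda R)^{2/3}.$$
Theorem 1 attains the right side, up to a constant, at $\eta LE=\min\{1/10,\sqrt{\Lambda E}/\sigma_g,(\Lambda/R^2)^{1/3}\}$.

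Finally, $\|\nabla F(w^0)\|^2\le2L\Delta$, and $\|w^t-w^0\|_{L^2}\le\eta ET(G+\max_k\Gamma_k+\sigma)$ for every instance and $t<T$. Letting $\eta\to0$ gives $\inf_\eta\mathcal E_T(\eta)\le2L\Delta$. ∎

### D. Proof of Theorem 3

We use the notation of Appendix B and put $\theta=\eta LE$, which tends to zero. Constants in $O(\cdot)$ may depend on the fixed parameters. In the upper bounds they do not depend on the instance.

**Upper bound in (a).** For $0<\lambda\le\eta E$, consider the Moreau envelope
$$M_k^\lambda(w)=\min_z\Big\{F_k(z)+\frac{\|z-w\|^2}{2\lambda}\Big\},\qquad M_k^0=F_k .$$
The minimization is strongly convex. Its solution satisfies $z=w-\lambda\nabla F_k(z)$, and $\nabla M_k^\lambda(w)=\nabla F_k(z)$ (see [17]). By A1, $z$ is a $(1-\theta)^{-1}$-Lipschitz function of $w$, and
$$\|z-w\|\le\frac{\lambda g_k}{1-\theta},\qquad0\le F_k(w)-M_k^\lambda(w)\le\lambda g_k^2 .$$
Let $z_k^i$ be the solution for $\lambda=i\eta$, with $z_k^0=w$. Define a surrogate and a potential by
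$$\tilde F=\frac1E\sum_{i<E}\sum_kp_kM_k^{i\eta},\qquad\mathcal L=2F-\tilde F .$$
The potential is $4L$-smooth. Since $g_k\le G+\Gamma_k$, it satisfies
$$F\le\mathcal L\le F+2\eta E(G^2+\Gamma).\tag{15}$$
We use $\mathcal L$ because the following identity has no cross term:
$$\langle\nabla\mathcal L,\nabla\tilde F\rangle=\|\nabla F\|^2-\|\nabla F-\nabla\tilde F\|^2.\tag{16}$$
By (3),
$$\|\nabla F(w)-\nabla\tilde F(w)\|\le\frac{(E-1)\eta L}{2(1-\theta)}\sum_kp_kg_k\le\beta:=\frac{B+\theta g}{1-\theta}.$$

For $i,j<E$, both $w_k^j$ and $z_k^i$ lie within $(E-1)\eta g_k/(1-\theta)$ of $w$. Moreover,
$$w_k^i-z_k^i=-\eta\sum_{j<i}\big(\nabla F_k(w_k^j)-\nabla F_k(z_k^i)\big).$$
Hence $\|w_k^i-z_k^i\|\le2\theta(E-1)\eta g_k/(1-\theta)$, and
$$w^+=w-\eta E\big(\nabla\tilde F(w)+\tilde e\big),\qquad\|\tilde e\|\le4\theta\beta .$$
Apply smoothness of $\mathcal L$, the identity (16), and $\beta^2\le B^2+O(\theta)(g^2+B^2)$. The result is
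$$\mathcal L(w^+)\le\mathcal L(w)-\eta E\big[g^2-B^2-O(\theta)(g^2+B^2)\big].$$
Summing over the rounds and using (15) gives
$$\mathcal E_T(\eta)\le(1+O(\theta))\Big[\frac\Delta{\eta ET}+B^2+\frac{2(G^2+\Gamma)}T\Big].$$
The last term is $o(\Delta/(\eta ET))$, as required.

**Lower bound in (a).** We construct a loss on which FedAvg stays at a point whose gradient norm is nearly $B$, and then add the ramp in a separate coordinate.

Fix $\varepsilon\in(0,1/2)$. Take maximizers in (2), multiply them by $1-\varepsilon$, and call them $a_c,v_k$. The vectors $u_k=\sum_c\pi_k(c)a_c+v_k$ satisfy
$$\sum_kp_ku_k=0,\qquad\sum_kp_k\|u_k\|=(1-\varepsilon)H .$$
Place all these vectors in the second factor of $\mathbb R\times\mathbb R^{K+C}$. For $w=(x,z)$ in this space, define
$$\psi(x,z)=\begin{cases}x\|z\|,&|x|\le\|z\|,\\ \frac12\operatorname{sgn}(x)\,(x^2+\|z\|^2),&|x|>\|z\|.\end{cases}$$
Values and gradients agree across the cone $|x|=\|z\|$. Where $|x|<\|z\|$, the Hessian has eigenvalues $\pm1$ and $x/\|z\|$. Where $|x|>\|z\|$, it is $\pm I$. Thus $\psi$ is $1$-smooth, and
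$$\nabla\psi(0,z)=(\|z\|,0).\tag{17}$$
So a displacement in any $z$-direction produces a gradient in the same $x$-direction.

Next we truncate $\psi$. Choose $R_0>E\max_k\|u_k\|$ and a smooth function $\kappa_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\delta\le1$, the cutoff $\kappa(w)=\kappa_0(\delta\log(\|w\|/R_0))$, with $\kappa(0)=1$, satisfies
$$\|\nabla\kappa\|=O(\delta)/\|w\|,\qquad\|\nabla^2\kappa\|=O(\delta)/\|w\|^2 .$$
Since $|\psi|\le\|w\|^2/2$ and $\|\nabla\psi\|\le\|w\|$, the product $\kappa\psi$ is $(1+\varepsilon)$-smooth for a small fixed $\delta$. It has compact support. Therefore
$$\Phi_0(w)=(1-2\varepsilon)L\eta^2\,(\kappa\psi)(w/\eta)$$
is $(1-\varepsilon)L$-smooth, with $|\Phi_0|=O(\eta^2)$ and $\|\nabla\Phi_0\|\le c_\varepsilon\eta$ for a constant $c_\varepsilon$ independent of $\eta$.

For a vector $q$ with $\|q\|\le c_\varepsilon\eta$, consider the paths
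$$w_k^0=0,\qquad w_k^{i+1}=w_k^i-\eta\big(\nabla\Phi_0(w_k^i)-q+u_k\big).$$
The map $q\mapsto\frac1E\sum_{i<E}\sum_kp_k\nabla\Phi_0(w_k^i)$ sends this ball continuously into itself. By Brouwer's theorem it has a fixed point $q$. For this $q$, we have $\sum_kp_kw_k^E=0$. Since $w_k^i=-i\eta u_k+O(\eta^2)$, (17) gives
$$\|q\|=(1-2\varepsilon)(1-\varepsilon)B+O(\eta^2).$$

Let $\omega$ be a fixed smooth, compactly supported map that equals the identity on the unit ball. Put $\Phi=\Phi_0-\langle q,\omega\rangle$. For small $\eta$, the function $\Phi$ is $L$-smooth, and both $\Phi$ and $\nabla\Phi$ are uniformly $O(\eta)$. Apply Step 0 of Appendix C with
$$\bar F_c=\Phi+\langle a_c,\cdot\rangle,\qquad V_k=\langle v_k,\cdot\rangle .$$
Then $F=\Phi$ and $F_k=\Phi+\langle u_k,\cdot\rangle$. The paths above stay in the unit ball, so they are the local paths of FedAvg started at $0$. Every round returns to $0$, where $\nabla F(0)=-q$.

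In one further coordinate, add to every cell loss the ramp with $b^2=(1-\varepsilon)\Delta/(\eta ET)$, which tends to zero. The client losses remain $L$-smooth. The initial gap is at most $(1-\varepsilon)\Delta+o(1)$, and the class gradients have norm at most $(1-\varepsilon)G+o(1)$. The instance is therefore eventually admissible, and its error is $b^2+\|q\|^2$. Since $\varepsilon$ is arbitrary, the first formula in (a) follows.

**Upper bound in (b).** Since $g\le G$, (9) gives $\|e\|_{L^2}=O(\eta)$. By (8),
$$\mathbb E\|w^+-w\|^2\le\eta^2\big(E^2g^2+E\sigma_g^2+O(\eta)\big).$$
Smoothness now yields
$$\mathbb EF(w^+)\le F(w)-\eta E\big[g^2-O(\eta)g-\tfrac12L\eta\sigma_g^2-O(\eta^2)\big].$$
Use $\eta g\le\sqrt\eta\,g^2+\eta^{3/2}$ and sum over the rounds to obtain the upper bound.

**Lower bound in (b).** Keep the ramp, and replace the other block by one coordinate started at $0$. Its common loss has derivative $Lx$ clipped to $[-G/2,G/2]$. Use independent noises $\pm\sigma$ when the local iterate satisfies $|x|\le G/(4L)$, and no noise otherwise. For small $\eta$, no iterate reaches the clipped region.

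Let $x_{k,j}$ be the iterate of client $k$ after $j$ local steps in total. Put $\bar x_j=\sum_kp_kx_{k,j}$ and $m_j=\mathbb E\bar x_j^2$. Then
$$m_{j+1}=(1-\eta L)^2m_j+\eta^2\sigma^2\sum_kp_k^2\Pr\big(|x_{k,j}|\le G/(4L)\big).$$
Thus $m_j=O(\eta)$ uniformly in $j$. Also $|x_{k,j}-\bar x_j|=O(\eta)$, so Chebyshev's inequality shows that each probability is $1-O(\eta)$. Hence
$$L^2m_j\ge(1-O(\eta))\,\tfrac12L\eta\sigma_g^2\,\big(1-(1-\eta L)^{2j}\big).$$
Since $\eta T\to\infty$, the average over $j=0,E,\dots,(T-1)E$ is at least $(1-o(1))L\eta\sigma_g^2/2$. Adding the contribution $b^2$ of the ramp proves the first formula in (b).

**Optimizing the learning rate.** By Theorem 2, the infima tend to zero. Since $H+\sigma>0$, (10) and (11) show that any sequence with $\mathcal E_T(\eta_T)\to0$ has $\eta_TT\to\infty$ and $\eta_T\to0$. It therefore suffices to minimize the first formula in each part. The identities
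$$\min_{\eta>0}\big(a/\eta+c\eta^2\big)=3(a^2c/4)^{1/3},\qquad\min_{\eta>0}\big(a/\eta+c\eta\big)=2\sqrt{ac}$$
give the second formulas. ∎
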